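# A Short Proof of the Out-of-Distribution Guarantee for Evidential Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty estimate attached to a frozen classifier should rank unfamiliar inputs above familiar ones. Yu et al. (2025) showed that their Evidential Probe Network (EPN), trained with the Intra-Class Evidence-based (ICE) loss, does so with probability tending to one as two Gaussian classes move apart. We give a shorter, self-contained proof. Pythagoras' theorem shows that the optimal probe copies the classifier's log-odds, and one application of Markov's inequality bounds the ranking error. The argument applies to the ICE loss exactly as defined, allows dependent test nodes, and lowers the sufficient class separation by a factor of $\sqrt2$. We also give short proofs of the two companion theorems of that paper.

## 1 Introduction

A Graph Neural Network (GNN) may be asked to label nodes from classes that it never saw in training. Evidential deep learning (Sensoy et al., 2018) addresses this risk by predicting a Dirichlet distribution over class probabilities. A small total concentration is read as high epistemic uncertainty, which should separate out-of-distribution (OOD) nodes from in-distribution (ID) nodes.

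Yu et al. (2025) obtain this score from a small probe on top of a pre-trained GNN. They prove three theorems in a Gaussian model:

- An evidential GNN (EGNN) head detects OOD nodes.
- A probe trained with the uncertainty cross-entropy (UCE) loss need not detect them.
- A probe trained with the ICE loss does detect them.

The third result justifies their method, and we treat it as the main theorem.

This note makes three contributions. First, we write the ICE loss as a constant plus a square, so that its minimizer can be read off. Second, we replace the original probabilistic argument by a single estimate covering both ID classes. These two steps, proved in Section 4, contain all the work for the main theorem. Lastly, we reprove the other two theorems and record the exact detection probability for independent test nodes. No result of Yu et al. is assumed.

## 2 Related Work

**Guarantees for evidential probes.** The only earlier proof of the main theorem known to us is that of Yu et al. (2025). It finds the optimal probe by setting a residual to zero and solving the two resulting equations. It then refers to the proof of their EGNN theorem. That proof applies Chebyshev's inequality twice, intersects the two events, chooses a separating threshold, treats the other class by symmetry, and integrates over the class mixture.

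We keep their plan of finding the optimum and then comparing its absolute logits. The odds identity used in Lemma 1 also occurs in their calculation. What we add is the orthogonal decomposition (6) and the direct comparison in Lemma 2, which needs no threshold, intersection of events, or division into classes.

**Evidential deep learning.** The EGNN surrogate loss and its Gaussian minimizer are due to Yu, Lou, and Chen (2024); we rederive the minimizer. Bengs et al. (2022) used Jensen's inequality to show that averaged losses of the UCE type favor point masses, and our proof of Theorem 2 borrows that idea. Chun et al. (2026) study a different post-hoc evidential model, based on transforming logits.

**OOD detection under Gaussian models.** Morteza and Li (2021) analyze OOD scores for Gaussian mixtures, and Pearce et al. (2021) examine when softmax confidence detects OOD inputs. Comparison probabilities for absolute values of normal variables are computed by Cook (2009). Proposition 1 is a special case of that calculation.

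## 3 Preliminary

### 3.1 Problem Formulation

We use the binary model of Yu et al. (2025).

**Assumption 1.** Fix a positive definite $\Sigma\in\mathbb R^{d\times d}$ with largest eigenvalue $\lambda_{\max}$, and let $\mu\in\mathbb R^d\setminus\{0\}$. The representations of an ID node and an OOD node are
$$
z_{\rm ID}=Y\mu+\xi,\qquad z_0\sim\mathcal N(0,\Sigma),
$$
where the label $Y$ is uniform on $\{+1,-1\}$ and independent of $\xi\sim\mathcal N(0,\Sigma)$.

The probability that an uncertainty score $u$ *correctly distinguishes ID and OOD samples* is
$$
D(u)=\mathbb P\big(u(z_0)>u(z_{\rm ID})\big).
$$
This is the quantity bounded by Yu et al., who take the two nodes to be independent. We allow any dependence between $z_0$ and $(Y,\xi)$. Throughout,
$$
a=\Sigma^{-1}\mu,\qquad \sigma^2=a^\top\mu=a^\top\Sigma a\ \ge\ \|\mu\|_2^2/\lambda_{\max}. \tag{1}
$$

The frozen classifier outputs positive class probabilities $\tilde p=(\tilde p_{+1},\tilde p_{-1})$, with log-odds $l=\log(\tilde p_{+1}/\tilde p_{-1})$. It is *well trained* if it minimizes the expected cross-entropy on ID data. The excess cross-entropy over the true posterior is an expected Kullback–Leibler divergence, so the minimizer is that posterior. Bayes' rule gives
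$$
l(z)=\tfrac12(z+\mu)^\top\Sigma^{-1}(z+\mu)-\tfrac12(z-\mu)^\top\Sigma^{-1}(z-\mu)=2a^\top z. \tag{2}
$$
This is the classifier in the hypothesis of the original theorem.

### 3.2 Uncertainty Quantification in EPN

A two-layer EPN computes a hidden vector and a total evidence,
$$
q=\exp(W^{[1]}z+b^{[1]})\in\mathbb R^2,\qquad e_{\rm total}=\mathrm{ReLU}(w^{[2]\top}q+b^{[2]}).
$$
With $S=2+e_{\rm total}$, its Dirichlet parameters are $S\tilde p$ and its epistemic uncertainty is $u=2/S$.

The main theorem concerns the *tied probe*, in which $W^{[1]}=[w,-w]^\top$, $b^{[1]}=(b,-b)$, $w^{[2]}=\mathbf 1=(1,1)$, and $b^{[2]}=0$. Writing $m(z)=w^\top z+b$, we have
$$
q=(e^{m},e^{-m}),\qquad S=2+e^m+e^{-m},\qquad u=\frac1{1+\cosh m}. \tag{3}
$$
Listing the classes in the opposite order replaces $m$ by $-m$ and leaves $u$ unchanged.

A single-layer EGNN outputs the vector $q$ in (3) directly as its class evidence. Its uncertainty is therefore also given by (3).

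### 3.3 Optimization of EPN and EGNN

The ICE loss is
$$
\ell_{\rm ICE}=\|S\tilde p-q\|_2^2. \tag{4}
$$
We average it over any training distribution $\nu$ on $\mathbb R^d$ that is not concentrated on an affine hyperplane. The ID mixture used by Yu et al. is such a distribution. So, almost surely, is the empirical distribution of $d+1$ or more independent draws from it.

The companion theorems use the probe's UCE loss and the EGNN surrogate loss. For a label $y\in\{+1,-1\}$, these are
$$
\ell_{\rm UCE}=\psi(S)-\psi(S\tilde p_y),\qquad \overline\ell=2/q_y=2e^{-ym}, \tag{5}
$$
where $\psi$ is the digamma function. The first is the closed form of $\mathbb E[-\log p_y]$ for $p\sim\mathrm{Dir}(S\tilde p)$.

## 4 Methodology

### 4.1 The ICE Loss Is a Constant Plus a Square

**Lemma 1.** *If the classifier's log-odds $l$ is affine, then $m=l$ is the unique minimizer of $\mathbb E_\nu\,\ell_{\rm ICE}$ among tied probes.*

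*Proof.* By (3), $\hat p=(\mathbf 1+q)/S$ is a probability vector with odds $(1+e^m)/(1+e^{-m})=e^m$. A difference of probability vectors is orthogonal to $\mathbf 1$, so
$$
\ell_{\rm ICE}=\|\mathbf 1+S(\tilde p-\hat p)\|_2^2=2+S^2\|\tilde p-\hat p\|_2^2. \tag{6}
$$
Hence $\mathbb E_\nu\,\ell_{\rm ICE}\ge2$, with equality exactly when $m=l$ holds $\nu$-almost surely. Distinct affine functions agree at most on a hyperplane, so this means $m=l$ everywhere. ∎

Identity (6) also resolves a small discrepancy in the original proof. That proof substitutes $q+\mathbf 1$ for $q$ in (4) and finds a minimum of zero, whereas (4) never falls below $2$. The substituted loss is exactly the last term of (6), so the two versions have the same minimizer.

### 4.2 A Ranking Error Requires Large Noise

**Lemma 2.** *Under Assumption 1, if $m(z)=c\,a^\top z$ with $c\ne0$, then the score in (3) satisfies*
$$
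1-D(u)\le\frac4{\sigma^2}\le\frac{4\lambda_{\max}}{\|\mu\|_2^2}.
$$

*Proof.* Put $X=a^\top\xi$ and $X_0=a^\top z_0$. Each has second moment $\sigma^2$. Since $u$ is strictly decreasing in $|a^\top z|$, a ranking error means $|Y\sigma^2+X|\le|X_0|$, which forces $\sigma^2\le|X|+|X_0|$. By Markov's inequality,
$$
1-D(u)\le\frac{\mathbb E(|X|+|X_0|)^2}{\sigma^4}\le\frac{2\,\mathbb EX^2+2\,\mathbb EX_0^2}{\sigma^4}=\frac4{\sigma^2}.
$$
The remaining inequality is (1). ∎

## 5 Theoretical Analysis

**Problem Setup.** Assumption 1 holds throughout, and the theorems are numbered as in Yu et al. (2025). For $\epsilon>0$, set
$$
F=2\sqrt{\lambda_{\max}/\epsilon}.
$$
The original statements assert that some such threshold exists, and the original proof supplies $\sqrt{8\lambda_{\max}/\epsilon}$.

**EGNN with the Surrogate Loss.** The first result concerns a head trained directly on labels.

**Theorem 1.** *For every $\epsilon>0$ and every $\mu$ with $\|\mu\|_2>F$, there is a unique single-layer EGNN minimizing the expected surrogate loss on ID data, and it satisfies $D(u)>1-\epsilon$.*

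**EPN with the UCE Loss.** Let $\theta_n$ be the tied probe with $w=0$ and $b=n$.

**Theorem 2.** *For every $(z,y)$, the UCE loss of $\theta_n$ tends, as $n\to\infty$, to its infimum over all two-layer EPNs. For the well-trained classifier, the same holds for the expected loss on ID data. Nevertheless, every $\theta_n$ has $D(u)=0$.*

A nearly optimal UCE loss therefore gives no guarantee about the ranking.

**EPN with the ICE Loss.** The main theorem restores the guarantee.

**Theorem 3 (main theorem).** *Let the classifier be well trained. For every $\epsilon>0$ and every $\mu$ with $\|\mu\|_2>F$, there is a unique tied probe minimizing $\mathbb E_\nu\,\ell_{\rm ICE}$, and it satisfies $D(u)>1-\epsilon$.*

Since $S=(1+e^m)(1+e^{-m})$, the optimal probe has $u=2\tilde p_{+1}\tilde p_{-1}$. In this model it thus gives the same ranking as the maximum-softmax baseline of Hendrycks and Gimpel (2017).

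For independent nodes, the error can be computed exactly. The theorems above do not rely on this.

**Proposition 1.** *Let $\Phi$ be the standard normal distribution function. If $z_0$ is independent of $(Y,\xi)$, then for every $\mu\neq0$ the optimal networks of Theorems 1 and 3 satisfy*
$$
1-D(u)=2\,\Phi(\sigma/\sqrt2)\,\Phi(-\sigma/\sqrt2).
$$

Appendix B proves the four statements.

## 6 Conclusion

The ICE guarantee follows from two elementary facts. The loss is a constant plus a weighted squared distance between probability vectors, so the optimal probe reproduces the classifier's log-odds. A ranking error then requires noise of typical size $\sigma$ to bridge a gap of size $\sigma^2$. As in the original theorem, the result concerns two classes, tied weights, and an OOD class centered between the ID classes. It makes no claim about other OOD distributions or about propagation over the graph.

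## Appendix A: List of Symbols

| Symbol | Meaning |
|---|---|
| $z_{\rm ID},\ z_0$ | ID and OOD representations |
| $a,\ \sigma^2$ | $\Sigma^{-1}\mu$ and $\mu^\top\Sigma^{-1}\mu$ |
| $\tilde p,\ l$ | Class probabilities and log-odds of the frozen classifier |
| $m,\ q,\ S$ | Logit, hidden vector, and Dirichlet strength of the probe |
| $u,\ D(u)$ | Epistemic uncertainty and its probability of ranking correctly |

## Appendix B: Theoretical Analysis

### B.1 Theorem 1

We have $Ym(z_{\rm ID})=w^\top\mu+Yw^\top\xi+Yb$. Conditioning on $Y$ and using the Gaussian moment generating function gives
$$
\mathbb E\,\overline\ell
=2\cosh(b)\,e^{-w^\top\mu+\frac12w^\top\Sigma w}
=2\cosh(b)\,e^{\frac12(w-a)^\top\Sigma(w-a)-\frac12\sigma^2}.
$$
The unique minimizer is $w=a$, $b=0$. Lemma 2 with $c=1$ yields $1-D(u)\le4\lambda_{\max}/\|\mu\|_2^2<\epsilon$. ∎

### B.2 Theorem 2

Every EPN satisfies
$$
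-\log\tilde p_y\ \le\ \ell_{\rm UCE}\ \le\ -\log\tilde p_y+\frac1{S\tilde p_y}. \tag{7}
$$
The lower bound is Jensen's inequality, because $\mathrm{Dir}(S\tilde p)$ has mean $\tilde p$. For the upper bound, the monotonicity of $\psi=(\log\Gamma)'$ gives
$$
\psi(x)\le\int_x^{x+1}\psi(t)\,dt=\log x\le\psi(x+1)=\psi(x)+\frac1x\qquad(x>0),
$$
which we apply at $x=S$ and $x=S\tilde p_y$.

For $\theta_n$ we have $S=2+2\cosh n\to\infty$, so its loss tends to the common lower bound in (7). For the well-trained classifier, $\mathbb E[1/\tilde p_Y\mid z_{\rm ID}]=2$, so the expected gap is at most $2/S\to0$. Finally, the score of $\theta_n$ is constant in $z$, so $D(u)=0$. ∎

### B.3 Theorem 3

By (2) and Lemma 1, the unique optimal probe has $m(z)=2a^\top z$. Lemma 2 with $c=2$ yields
$$
1-D(u)\le\frac{4\lambda_{\max}}{\|\mu\|_2^2}<\frac{4\lambda_{\max}}{F^2}=\epsilon.\qquad ∎
$$

### B.4 Proposition 1

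The variables $U=Ya^\top z_{\rm ID}/\sigma\sim\mathcal N(\sigma,1)$ and $V=a^\top z_0/\sigma\sim\mathcal N(0,1)$ are independent. For either optimal network, a ranking error means $|U|\le|V|$, that is, $(U-V)(U+V)\le0$. The two factors are jointly Gaussian and uncorrelated, hence independent, and each has law $\mathcal N(\sigma,2)$. They have opposite signs with probability $2\,\Phi(\sigma/\sqrt2)\,\Phi(-\sigma/\sqrt2)$. ∎
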